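# When Is Feature Reconstruction Harmless? Rigidity of Encoders in Federated Semantic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feature reconstruction (FR) lets a parameter server refine a joint source-channel coding module without images: it decodes a feature, re-encodes the result, and reduces the discrepancy. We ask for which encoders an FR step on the decoder can never increase the image error. Suppose that a smooth encoder with $N$ two-dimensional features has this property for one source, over a Gaussian channel at one noise level. We prove that its level sets are affine subspaces and that it uses at most $N(2N+1)$ linear measurements of the image, whatever the image size. The bound is sharp. It is attained by the resolvent encoders $(I+S(x))^{-1}u(x)$, where $u$ and $S$ are affine and $S$ is skew-symmetric. For sources of full support, these are the only solutions in general position once $2N+3$ measurements are used. If the guarantee must hold for every source, only linear compression survives on a noiseless channel, and only affine encoders survive on a noisy one.

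**Index Terms**—Semantic communication, federated learning, feature reconstruction, autoencoder, rigidity.

## I. Introduction

In image semantic communication, a joint source-channel coding (JSCC) encoder maps an image to features, and a decoder recovers the image from a noisy copy of them. Federated learning keeps this pair up to date, but model updates are costly to upload. In FedSFR [1], clients with poor channels upload features instead. The parameter server (PS) sends them through an emulated channel, the decoder and the encoder, and trains the module to return the features it started from.

This step uses no image. It therefore rests on the expectation that reducing the feature error also reduces the image error. We ask when that expectation is a theorem:

*For which encoders does the FR gradient never point against the gradient of the image loss?*

Affine encoders have this property, and one might guess that no encoder which compresses nonlinearly does. The guess is false, but the exceptions are rigid. Their level sets are flat, and they can twist around one another only by infinitesimal rotations of the feature space.

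### A. Related Works

*1) Feature Reconstruction Aided Approach:* Server-side FR was introduced in [2] and adapted to digital transmission in [1]. Later work adds differential privacy [3], and adaptive client roles with a controlled FR step [4]. The loss is a form of cycle consistency [5]. Two arguments in [1] support it as a surrogate for the image loss. The Taylor argument obtains proportional errors by treating the encoder Jacobian as independent of the reconstruction error. The Lipschitz argument leaves an additive constant that FR does not control. Neither determines the sign of the effect of an FR step.

*2) Consistent Reconstruction Approach:* For linear measurements, projecting an estimate onto the set consistent with the data cannot increase its error [6]. For nonlinear measurements, the tangential cone condition gives the same monotonicity for gradient steps and makes the solution set locally affine [7]. Weaker sufficient conditions appear in [8], and our inequality (3) is of this type. These works assume such a condition and deduce convergence. We ask which encoders can satisfy it.

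*3) Geometric Approach:* Fibrations of Euclidean space by pairwise skew flats, including constructions from skew-symmetric matrices, are studied in [9], [10]. We also borrow two classical arguments. One bounds the dimension of a space of Killing fields [11]. The other identifies the fixed points of Bernstein-type averaging operators [12].

### B. Contributions

- We construct nonlinear encoders for which, on a matching source and over any channel, FR never harms any decoder.
- We prove the sharp bound $N(2N+1)$ from a single source and a single noise level. We show that the construction is the only solution in general position, and the only one attaining the bound.
- We characterize the encoders for which FR is harmless for every source, with and without channel noise.
- We show that, after a linear front end, a tanh output layer and an emulated channel are each harmless alone but never harmless together.

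To our knowledge, these are the first necessary conditions and the first exact characterizations for FR. They concern guarantees over all decoders, so they do not contradict the empirical gains reported in [1].

## II. System Model

### A. Image Semantic Communication

An image $X\in\mathbb R^n$ is encoded as $Y=f(X)\in\mathbb R^d$, where $d=2N$. Both have finite second moments, and the law of $X$ is called the *source*. A channel produces $\hat Y$ from $Y$, and a decoder $g$ returns $g(\hat Y)\in\mathbb R^n$. We write $J(x)$ for the Jacobian of $f$, and set
$$\bar X=\mathbb E[X\mid\hat Y],\qquad \bar Y=\mathbb E[Y\mid\hat Y].$$
The following assumption is in force throughout.

**Assumption 1.** The encoder is infinitely differentiable, and its range $\Omega=f(\mathbb R^n)$ is open and convex.

For example, $\Omega$ is an open box when a smooth surjective network is followed by the scaled tanh layer of [1].

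### B. Feature Reconstruction Learning

The clients and the PS respectively minimize
$$F(g)=\mathbb E\|g(\hat Y)-X\|^2,\qquad F_s(g)=\mathbb E\|f(g(\hat Y))-Y\|^2. \tag{1}$$
We hold the encoder fixed and let the decoder be an arbitrary function. Quantization and symbol detection may be part of the channel, but the FR target $Y$ is unquantized. The gradients with respect to the function $g$ are
$$\nabla F=2(g-\bar X),\qquad \nabla F_s=2J(g)^{\mathsf T}(f(g)-\bar Y). \tag{2}$$
An FR step of size $\eta_s$ changes the image loss by $-\eta_s\mathbb E\langle\nabla F,\nabla F_s\rangle$ to first order.

**Definition 1.** FR is *harmless* for an encoder, a source and a channel if $\mathbb E\langle\nabla F,\nabla F_s\rangle\ge0$ for every decoder for which the expectation exists.

**Lemma 1.** *FR is harmless if and only if, almost surely,*
$$\langle f(x)-\bar Y,\ J(x)(x-\bar X)\rangle\ge0\quad\text{for all }x\in\mathbb R^n. \tag{3}$$
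*In that case,*
$$f(\bar X)=\bar Y\quad\text{almost surely}. \tag{4}$$

*Proof:* Sufficiency follows from (2). For necessity, fix $x$, and let $g$ equal $x$ on an event determined by $\hat Y$ and equal $\bar X$ elsewhere. The integrand vanishes off this event. Since the event is arbitrary, (3) holds almost surely for this $x$. A countable dense set of $x$ and continuity give (3).

Inequality (3) says that $\|f(\cdot)-\bar Y\|$ is nondecreasing along every ray from $\bar X$. This function vanishes somewhere, because $\bar Y\in\Omega$ by convexity. Hence it vanishes at $\bar X$. ∎

## III. Proposed Resolvent Encoder

### A. Encoder Description

Let $\mathcal S$ be a linear space of skew-symmetric $d\times d$ matrices. Let $x\mapsto(u(x),S(x))$ be an affine map of $\mathbb R^n$ onto $\mathbb R^d\times\mathcal S$. The associated *resolvent encoder* is
$$f(x)=(I+S(x))^{-1}u(x). \tag{5}$$
The inverse exists because $w^{\mathsf T}(I+S)w=\|w\|^2$.

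The derivative of (5) in a direction $(\dot u,\dot S)$ is $(I+S)^{-1}(\dot u-\dot Sf)$. It vanishes for an open set of feature values only if $\dot u=0$ and $\dot S=0$. Thus the encoder uses all $d+\dim\mathcal S$ of its linear measurements while producing only $d$ outputs. Every count from $d$ to $d(d+1)/2$ is possible when $n$ is large enough.

### B. Effect of FR on the Image Loss

**Proposition 1.** *Let $f$ be a resolvent encoder, and suppose that $\mathbb E[S(X)\mid Y]=0$. Then FR is harmless over every channel. More precisely,*
$$\langle f(x)-\bar Y,\ J(x)(x-\bar X)\rangle=\|(I+S(x))^{-1}(f(x)-\bar Y)\|^2 .$$

*Proof:* Since $u(X)=Y+S(X)Y$, we have $\mathbb E[u(X)\mid Y]=Y$. The channel sees only $Y$, so $S(\bar X)=0$ and $u(\bar X)=\bar Y$. Evaluating $u,S,f$ at $x$ gives
$$J(x)(x-\bar X)=(I+S)^{-1}(u-\bar Y-Sf)=(I+S)^{-1}(f-\bar Y).$$
Call this vector $w$. The inner product is $\langle(I+S)w,w\rangle=\|w\|^2$. ∎

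The improvement is strict unless the decoder already minimizes the FR loss. Matching sources of full support exist: draw $Y$, $S$ and any unused coordinates as independent nondegenerate centered Gaussians, and set $u=(I+S)Y$.

## IV. Rigidity Analysis

We first fix one source and one channel.

**Assumption 2.** The channel adds independent $\mathcal N(0,\sigma^2I)$ noise with $\sigma>0$, and $Y$ is not confined to an affine hyperplane.

Let $U\subseteq\Omega$ be the interior of the convex hull of the support of $Y$. The posteriors of $Y$ form a minimal exponential family whose Laplace transform is finite everywhere. The mean map of such a family is a diffeomorphism from $\mathbb R^d$ onto $U$ [13, Thm. 9.2]. Also, $\bar X$ is a smooth function of $\hat Y$, because all derivatives of the Gaussian density are bounded. Hence $\bar X=c(\bar Y)$ for a smooth map $c:U\to\mathbb R^n$, which represents the optimal decoder.

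By Lemma 1 and continuity, harmless FR gives
$$f(c(y))=y,\qquad \langle f(x)-y,\ J(x)(x-c(y))\rangle\ge0\qquad(y\in U,\ x\in\mathbb R^n). \tag{6}$$
Table I collects the objects used to analyze (6).

**TABLE I.** Notation at a feature value $y\in U$.

| Notation | Description |
|---|---|
| $G(y)=J(c(y))$ | Encoder Jacobian at the optimal reconstruction |
| $T(y)=Dc(y)$ | Jacobian of $c$; by (6), $GT=I$ |
| $V_y=\ker G(y)$ | Directions ignored at $y$ |
| $V_*=\bigcap_{y\in U}V_y$ | Directions ignored throughout $U$ |
| $r=n-\dim V_*$ | Number of linear measurements used |
| $S_v:\ w\mapsto-(DG(y)[w])v$ | Twist matrix of $v\in V_y$ |
| $\mathcal S_y=\{S_v:v\in V_y\}$ | Twist space at $y$ |

**Theorem 1.** *Under Assumption 2, suppose that FR is harmless. Then the following hold for every $y\in U$.*

1. *The level set $f^{-1}(y)$ is the affine subspace $c(y)+V_y$.*
2. *For $v\in V_y$, the matrix $S_v$ is skew-symmetric, and*
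$$J(c(y)+v)=(I+S_v)^{-1}G(y). \tag{7}$$
3. *On $f^{-1}(U)$, the encoder depends on exactly $r$ linear measurements, where*
$$r=2N+\dim\mathcal S_y\le N(2N+1).$$
4. *If FR is also harmless for a second source satisfying Assumption 2, with optimal decoder $\tilde c$, then $\tilde c-c\in V_*$ wherever both are defined.*

*Proof:* See Appendix A. ∎

By **Proposition 1**, the bound in part 3 is attained. Part 4 matters when clients are heterogeneous. All sources on which FR is harmless share the same optimal decoder in every direction that the encoder measures.

We next identify the encoders themselves. Call a space $\mathcal S$ of skew-symmetric matrices *nondegenerate* if, for some $\delta\ne0$, the vectors $S^{-1}\delta$ span $\delta^\perp$ as $S$ ranges over the invertible members of $\mathcal S$. These vectors always lie in $\delta^\perp$, so this is a maximal-rank condition.

**Lemma 2.** *For every $m\ge3$, the span of $m$ skew-symmetric $2N\times2N$ matrices is nondegenerate unless the tuple lies in a proper algebraic set. In particular, the space of all skew-symmetric matrices is nondegenerate.*

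*Proof:* Fix $\delta$ and $d-1$ linear combinations of the tuple. Invertibility of these combinations and independence of the resulting vectors amount to the nonvanishing of a polynomial. One example with $m=3$ therefore suffices.

Take an orthonormal basis $p_1,q_1,\dots,p_N,q_N$, and set
$$\delta=\sum_ip_i,\quad P_t=\sum_i(t-i)(p_iq_i^{\mathsf T}-q_ip_i^{\mathsf T}),\quad Q=\sum_{i<N}(q_iq_{i+1}^{\mathsf T}-q_{i+1}q_i^{\mathsf T}).$$
The matrices $P_t+\epsilon Q$ lie in the span of three fixed matrices. Suppose that $e^{\mathsf T}(P_t+\epsilon Q)^{-1}\delta=0$ whenever the inverse exists. At $\epsilon=0$ this reads $\sum_ie^{\mathsf T}q_i/(t-i)=0$, so $e=\sum_i\beta_ip_i$. The derivative at $\epsilon=0$ then gives
$$\sum_{i<N}\frac{\beta_i-\beta_{i+1}}{(t-i)(t-i-1)}=0 .$$
The poles at $t=1,2,\dots$ successively force $\beta_1=\dots=\beta_N$. Hence $e$ is a multiple of $\delta$. ∎

**Theorem 2.** *Under Assumption 2, suppose that the source has full support, that FR is harmless, and that $\mathcal S_y$ is nondegenerate at one point $y$. Then $f$ is a resolvent encoder with $\mathbb E[S(X)\mid Y]=0$.*

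*Proof:* See Appendix B. ∎

**Theorem 2** is a converse to **Proposition 1**. By **Lemma 2**, nondegeneracy is automatic when $r=N(2N+1)$, and it is a general-position condition as soon as $r\ge2N+3$. Resolvent encoders have unbounded range. An encoder ending in tanh therefore cannot satisfy the hypotheses of **Theorem 2**.

At the other extreme, $r=2N$, the encoder compresses linearly and then applies an invertible map. Channel noise restricts this map through (4).

**Theorem 3.** *Under Assumption 2, let the source be bounded.*

1. *Suppose that one feature has the form $f_i(x)=h(a^{\mathsf T}x)$ with $h$ strictly increasing. If (4) holds, then $h$ is affine on the convex hull of the support of $a^{\mathsf T}X$.*
2. *Suppose that $f(x)=h(Ax)$, where $h:\mathbb R^d\to\Omega$ is a diffeomorphism, and that the coordinates of $Y$ are independent. Then (4) holds if and only if $h^{-1}$ is affine in each coordinate separately on the box $\overline U$.*

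*Proof:* See Appendix C. ∎

Finally, the PS does not know the source, and the source drifts over time. The next theorem describes the guarantees that remain.

**Theorem 4.**

1. *Over the noiseless channel, FR is harmless for every source if and only if $f(x)=h(Ax)$, where $A$ is a $d\times n$ matrix of rank $d$ and*
$$\langle h(s)-h(s'),\ Dh(s)(s-s')\rangle\ge0\quad\text{for all }s,s'\in\mathbb R^d. \tag{8}$$
2. *Let the channel have a strictly positive transition density. If FR is harmless for every sufficiently small one-point contamination of some source, then $f$ is affine. Conversely, FR is harmless for an affine encoder with every source and every channel.*

*Proof:* See Appendix D. ∎

Part 2 includes the chain of quantization, modulation, Gaussian noise and detection in [1], since every detected word has positive probability.

## V. Examples and Scope

**A Single Symbol.** For $N=1$, Theorem 1 leaves only $r=2$ and $r=3$. With a source of full support, the encoder either compresses linearly or equals $u/(1+\mathrm jt)$ in suitable affine coordinates $u\in\mathbb C$, $t\in\mathbb R$. The level sets of the latter form the Hopf fibration of $\mathbb R^3$ by skew lines [9].

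**The CIFAR-10 Setting.** For $n=3072$ and $N=256$, as in [1], the numerical bound on $r$ is not restrictive. The other conclusions are. Every level set over $U$ must be a flat of dimension $2560$, and Theorem 2 applies to twist spaces in general position from $r=515$ onward.

**The Tanh Layer.** The encoder $\tanh(Ax)$ satisfies (8) coordinate by coordinate, so FR is harmless without noise. Without the tanh, it is harmless with noise. With both, Theorem 3 shows that it fails for every bounded source satisfying Assumption 2.

The damage can be large. In one coordinate, let $X=\pm a$ with equal probability and $b=\tanh a$. The FR-optimal decoder is
$$\operatorname{artanh}\big(b\tanh(b\hat Y/\sigma^2)\big),$$
whose magnitude is at most $|\hat Y|/\sigma^2$. Its image error divided by $a^2$ tends to $1$ as $a\to\infty$. The decoder $a\operatorname{sign}\hat Y$ achieves at most $2e^{-b^2/2\sigma^2}$ on the same scale.

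For a linear front end there is a simple repair: compare the features before the tanh. The tanh then belongs to the channel, and Theorem 4 makes FR harmless for every source.

**Limitations.** We have not classified the encoders whose twist spaces are nonzero but everywhere degenerate. We also do not cover joint parameter updates of finite networks, or decoders with restricted outputs.

Smoothness is essential in Theorem 1. Let $f(u,t)=u+\psi(t)$, where $\psi$ is a ReLU network without biases, and suppose that $\mathbb E[X\mid Y]=(Y,0)$. Then $\|f-\bar Y\|$ grows linearly along rays from $\bar X$, although the level sets need not be flat.

## VI. Conclusion

We studied when FR is guaranteed not to increase the image error. For smooth encoders, one source and one noise level already force flat level sets and at most $N(2N+1)$ linear measurements. Resolvent encoders attain this bound and, for sources of full support, are the only nonlinear compressors in general position. A guarantee that survives both channel noise and small changes of the source holds exactly for affine encoders.

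## Appendix A: Proof of Theorem 1

The proof uses only that $U$ is open and convex, that $c$ is smooth, and (6).

*Part 1.* If $f(x)=y$, monotonicity along rays gives $f=y$ on the segment from $c(y)$ to $x$. Differentiating at $c(y)$ shows that $x-c(y)\in V_y$.

Conversely, suppose that $v\in V_y$ and $f(c(y)+v)\ne y$. For $\|w\|=\rho$ and $t\in[0,1]$, define
$$H_t(w)=f\big(c(y)+tv+T(y)w\big)-y .$$
Since $G(tv+Tw)=w\ne0$, the inclusion just proved gives $H_t(w)\ne0$. Thus $H_t$ is a homotopy of maps from a sphere into $\mathbb R^d\setminus\{0\}$. For small $\rho$, the map $H_0(w)=w+o(\rho)$ has degree one. The map $H_1$ is close to a nonzero constant and has degree zero. This is a contradiction.

*Part 2.* By part 1, on the open set $f^{-1}(U)$ we have
$$G(f(x))\big(x-c(f(x))\big)=0 .$$
Differentiating at $x=c(y)+v$ and using $GT=I$ gives $G(y)=(I+S_v)J(x)$. Since $G(y)$ has rank $d$, the matrix $I+S_v$ is invertible, and (7) follows.

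Now apply the inequality in (6) at this $x$ with another feature value $y_0\in U$. Since $G(y)v=0$, it becomes
$$(y-y_0)^{\mathsf T}(I+S_v)^{-1}G(y)\big(c(y)-c(y_0)\big)\ge0. \tag{9}$$
Put $y_0=y-\epsilon w$, divide by $\epsilon^2$, and let $\epsilon\to0$. This gives $w^{\mathsf T}(I+S_v)^{-1}w\ge0$ for all $w$. Substituting $(I+S_v)w$ for $w$ yields $\|w\|^2+w^{\mathsf T}S_vw\ge0$. The matrix $S_v$ is linear in $v$, and $v$ may be multiplied by any real number. Hence $w^{\mathsf T}S_vw=0$ for all $w$.

*Part 3.* For a fixed $a\in\mathbb R^n$, let $\omega(y)=G(y)a$. At each $y$, write $a=T\omega+v$ with $v\in V_y$. Then
$$D\omega[w]=(DG[w])T\omega-S_vw. \tag{10}$$
The last term disappears on symmetrizing. Hence
$$E_{ij}:=\partial_i\omega_j+\partial_j\omega_i=\sum_l\Gamma_{ij}^l(y)\,\omega_l, \tag{11}$$
where the smooth coefficients $\Gamma_{ij}^l$ do not depend on $a$. This is an equation of Killing type. Equality of mixed partial derivatives gives
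$$2\partial_i\partial_j\omega_l=\partial_iE_{jl}+\partial_jE_{il}-\partial_lE_{ij}. \tag{12}$$

By (11) and (12), the pair $(\omega,D\omega)$ satisfies a homogeneous linear differential equation along every segment in $U$. If the pair vanishes at one point, then $\omega$ vanishes throughout $U$, which means that $a\in V_*$.

For $a=v\in V_y$, the pair at $y$ is $(0,-S_v)$. The kernel of $v\mapsto S_v$ is therefore $V_*$, and
$$r=d+\dim\mathcal S_y\le d+\frac{d(d-1)}2=N(2N+1).$$
By part 1, $f$ is invariant under translations by $V_*$ on $f^{-1}(U)$. Conversely, every direction of invariance lies in every $V_y$. Thus exactly $r$ measurements are needed.

*Part 4.* By part 1, $\tilde c(y)=c(y)+v$ for some $v\in V_y$. Apply (7) once from $c(y)$ to $\tilde c(y)$, and once in the opposite direction. This gives $(I+S_v)^{-1}=I+\tilde S$ for a skew-symmetric $\tilde S$.

For any skew-symmetric $S$, we have $\|(I+S)w\|^2=\|w\|^2+\|Sw\|^2$. Hence neither $I+S_v$ nor its inverse shortens any vector, so $I+S_v$ is an isometry. It follows that $S_v=0$ and $v\in V_*$. ∎

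## Appendix B: Proof of Theorem 2

Full support gives $U=\Omega$. Both $f$ and (6) descend to $\mathbb R^n/V_*$, so we may assume that $V_*=\{0\}$. By Appendix A, the linear map
$$a\mapsto(\omega(y),D\omega(y)) \tag{13}$$
is then injective at every $y$.

Let $\mathcal S_{y_1}$ be nondegenerate. Nondegeneracy is witnessed by finitely many vectors of $V_{y_1}$. Projecting them into $V_y$ by $I-T(y)G(y)$ shows that it persists for $y$ near $y_1$.

*Step 1: Chords are parallel.* For such a $y$ and any $y_0\in\Omega$, put
$$\delta=y-y_0,\qquad e=G(y)\big(c(y)-c(y_0)\big).$$
Let $S\in\mathcal S_y$ be invertible. By (9), $\delta^{\mathsf T}(I+tS)^{-1}e\ge0$ for all real $t$. Multiplying by $|t|$ and letting $t\to\pm\infty$ gives $e\perp S^{-1}\delta$.

For $\delta$ outside a proper algebraic set, the vectors $S^{-1}\delta$ span $\delta^\perp$. Thus $e$ is parallel to $\delta$, and by continuity this holds for every $y_0$. For each fixed $y_0\ne y_1$, we obtain
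$$G(y)\big(c(y)-c(y_0)\big)=\lambda(y)(y-y_0) \tag{14}$$
near $y_1$, with $\lambda$ smooth.

*Step 2: Lines through $y_1$ map to lines.* Fix a unit vector $p$. Let $y_0=y_1-sp\in\Omega$ with $s\ne0$, and take $a=c(y_1)-c(y_0)$. Equation (14) and its derivative at $y_1$ give
$$\omega=\lambda sp,\qquad D\omega=(\lambda-1)I+sp\,\nabla\lambda^{\mathsf T}.$$
Write $\Gamma(p)=\big(\sum_l\Gamma^l_{ij}(y_1)p_l\big)_{ij}$. Equation (11) becomes
$$2(\lambda-1)I+s\big(p\nabla\lambda^{\mathsf T}+\nabla\lambda\,p^{\mathsf T}\big)=\lambda s\,\Gamma(p). \tag{15}$$

Since $d\ge2$, we can fix a unit vector $q\perp p$. Let $\gamma=q^{\mathsf T}\Gamma(p)q/2$, which does not depend on $s$. Evaluating (15) as a quadratic form at $q$ gives $\lambda(1-s\gamma)=1$. Then (15) reduces to
$$p\nabla\lambda^{\mathsf T}+\nabla\lambda\,p^{\mathsf T}=\lambda\big(\Gamma(p)-2\gamma I\big).$$
The map $b\mapsto pb^{\mathsf T}+bp^{\mathsf T}$ is injective, so $\nabla\lambda=\lambda b$ with $b$ independent of $s$. Consequently,
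$$(\omega,D\omega)=\frac{s}{1-s\gamma}\,\big(p,\ \gamma I+pb^{\mathsf T}\big).$$
By injectivity of (13), $a$ is this same multiple of a fixed vector. Letting $s\to0$ identifies that vector, and we obtain
$$c(y_1)-c(y_1-sp)=\frac{s}{1-s\gamma}\,T(y_1)p. \tag{16}$$

*Step 3: The map $c$ is affine.* The values of $s$ with $y_1-sp\in\Omega$ form an open interval. The point $c(y_1-sp)$ cannot converge at either end of it. Otherwise its image $y_1-sp$ under $f$ would converge to a point of $\Omega$.

The factor $s/(1-s\gamma)$ diverges at both ends only if $\gamma=0$ and the interval is all of $\mathbb R$. Since $p$ was arbitrary, $\Omega=\mathbb R^d$. By (16), $c(y)=c(0)+Ty$ with $T$ constant.

*Step 4: The encoder.* Differentiating $GT=I$ gives $(DG[w])T=0$. By (10), $D\omega$ is skew-symmetric, and by (12) it is constant. Hence
$$G(y)\big(x-c(0)\big)=u(x)-S(x)y,$$
where $u$ and $S$ are affine in $x$ and $S(x)$ is skew-symmetric. By Theorem 1, $f(x)=y$ exactly when the left side equals $y$. This is (5).

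At $x=c(y_0)$, the left side equals $y_0$ for every $y$. Thus $u(c(y_0))=y_0$ and $S(c(y_0))=0$. It follows that $(u,S)$ maps onto $\mathbb R^d\times\mathcal S$ for a linear space $\mathcal S$, and that $\mathbb E[S(X)\mid\hat Y]=0$.

The last identity says that the Gaussian convolution of the measure $\mathbb E[S(X)\mathbf 1\{Y\in\cdot\}]$ is zero. Taking Fourier transforms shows that the measure itself is zero. Hence $\mathbb E[S(X)\mid Y]=0$. ∎

## Appendix C: Proof of Theorem 3

If (4) holds, it holds at every channel output by continuity. Every posterior has the same null sets as the prior.

*Part 1.* Let $[\alpha,\beta]$ be the convex hull of the support of $a^{\mathsf T}X$. Let $\Delta$ be $h$ minus its chord over this interval, and fix $t\in(\alpha,\beta)$.

Some channel output $\hat y$ has $\bar Y_i=h(t)$, because $\bar Y$ ranges over $U$. By (4) and injectivity of $h$, this output has $a^{\mathsf T}\bar X=t$. Therefore
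$$\Delta(t)=\mathbb E[\Delta(a^{\mathsf T}X)\mid\hat Y=\hat y].$$
If $\Delta$ had a positive maximum, applying this identity at a maximizer would make $\Delta(a^{\mathsf T}X)$ equal to that maximum almost surely. This is impossible, since $\alpha$ belongs to the support and $\Delta(\alpha)=0$. The same argument applies to $-\Delta$, so $\Delta=0$.

*Part 2.* With $\phi=h^{-1}$, condition (4) reads
$$\phi(\bar Y)=\mathbb E[\phi(Y)\mid\hat Y]. \tag{17}$$
The posterior is a product measure, so every map that is affine in each coordinate satisfies (17).

Conversely, let $K_y$ be the posterior with mean $y\in U$. When a coordinate of $y$ approaches an endpoint of its interval, the corresponding factor converges weakly to the point mass there. Thus $K_y$ extends continuously to $\overline U$, and it is a point mass only at the vertices. Identity (17) extends with it.

Let $\Delta$ be a component of $\phi$ minus its multi-affine interpolant at the vertices. Then $\Delta(y)=\int\Delta\,dK_y$ on $\overline U$. Among the maximizers of $\Delta$, choose $y$ with the largest norm. The measure $K_y$ has mean $y$ and is supported on maximizers, so its variance $\int\|y'\|^2dK_y(y')-\|y\|^2$ is zero. Hence $y$ is a vertex and $\max\Delta=0$. Likewise $\min\Delta=0$. ∎

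## Appendix D: Proof of Theorem 4

*Part 1.* Applying Lemma 1 to a source concentrated at $x'$ gives
$$\langle f(x)-f(x'),\ J(x)(x-x')\rangle\ge0\quad\text{for all }x,x'. \tag{18}$$
Conversely, putting $x'=X$ in (18) and conditioning on $Y$ gives (3) for every source. For $f=h\circ A$ with $A$ onto, (18) is equivalent to (8). It remains to show that (18) forces this form.

By Sard's theorem, $J$ has rank $d$ somewhere. Hence $f$ has a smooth right inverse $c$ on a ball $U$. By (18), every smooth local right inverse satisfies (6), so Appendix A applies to it.

Fix $y\in U$ and $v\in V_y$. By (7), $J$ has rank $d$ at $c(y)+v$, so a second local right inverse passes through this point. Part 4 of Appendix A gives $v\in V_*$. Therefore $\dim V_*=n-d$.

Now take any $x\in\mathbb R^n$ and $v\in V_*$. Put $x'=c(y)+tv$ in (18) and let $t\to\pm\infty$. This gives $\langle f(x)-y,J(x)v\rangle=0$ for every $y\in U$, so $J(x)v=0$. Thus $f$ factors through a linear map with kernel $V_*$.

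*Part 2.* Let $P$ be the given source, and consider $(1-\epsilon)P+\epsilon\delta_x$, where $\delta_x$ is the point mass at $x$. Restrict $x$ to a countable dense set and $\epsilon$ to a sequence tending to zero. All the output laws have the same null sets. We can therefore fix one output at which (4) holds for all these sources and at which the posterior means $\bar x,\bar y$ under $P$ are finite.

At this output, the contaminated posterior is a mixture of the original posterior and $\delta_x$. The weight $\lambda$ of $\delta_x$ is positive and tends to zero with $\epsilon$. Hence
$$f\big(\bar x+\lambda(x-\bar x)\big)=\bar y+\lambda\big(f(x)-\bar y\big).$$
Letting $\lambda\to0$ gives first $f(\bar x)=\bar y$, and then
$$f(x)=\bar y+J(\bar x)(x-\bar x).$$
By continuity, $f$ is affine.

Conversely, if $f(x)=Ax+b$, the left side of (3) equals $\|A(x-\bar X)\|^2$. ∎
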